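# How many neural units does a noise-smoothed policy need? Matching bounds for stable linear-Gaussian control with convex costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Discounted infinite horizon; Stationary policies; One-hidden-layer networks; Curse of dimensionality

## Abstract

Discounted control problems whose smoothness comes only from the noise are studied. The dynamics are linear and contractive, with $d$ states, a fixed number of orthonormal input directions, and standard Gaussian noise. The control cost is quadratic, the state cost is any nonnegative convex Lipschitz function, and the initial state has the open-loop steady-state distribution. For large $d$ and $e^{-d^{1/3}}\le\varepsilon\le\varepsilon_0$, the worst-case number of units that a one-hidden-layer sigmoidal policy needs for closed-loop loss $\varepsilon$ is shown to be $d^{\Theta(\log^2(1/\varepsilon))}$. The upper bound uses no output saturation. The lower bound holds for an explicit problem and for arbitrary square-integrable ridge units. In the same range, $d^{O(\log(1/\varepsilon))}$ units suffice if the networks approximate action costs and the control is chosen greedily.

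## 1. Introduction

An optimal controller for a discounted problem is a single function of the state, and a neural network is a common way to store it. Gnecco and Sanguineti (2018) exhibited a family of such problems for which the number of network parameters needed for a given accuracy does not grow exponentially with the state dimension $d$. Their argument rests on high-order smoothness of the optimal policy. They obtain it along the lines of Blume et al. (1982), where smoothness is produced by the randomness of the transitions.

This suggests two questions. If the noise is the *only* source of smoothness, exactly how many units does a near-optimal policy need? Does the noise help the policy as much as it helps the expected cost-to-go?

We answer both for contractive linear systems with Gaussian noise, started in steady state, with a quadratic control cost and a convex Lipschitz state cost (Assumption 2.1). The results are the following.

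(a) The optimal policy satisfies analytic derivative bounds that do not depend on $d$, although the state cost need not be differentiable (Theorem 3.2).

(b) A one-hidden-layer sigmoidal policy with $(d+\log(1/\varepsilon))^{C\log^2(1/\varepsilon)}$ units has closed-loop loss at most $\varepsilon$ (Theorem 5.1). A new estimate on the closed-loop state distribution prevents rare large errors from feeding on themselves (Theorem 3.3).

(c) For large $d$ and $e^{-d^{1/3}}\le\varepsilon\le\varepsilon_0$, the exponent $\log^2(1/\varepsilon)$ is optimal up to a constant, whatever the activation and the weights. The hard problem is that of keeping the state in a second-order cone (Theorem 5.2 and Corollary 5.3).

(d) The exponent drops to $O(\log(1/\varepsilon))$ when one-hidden-layer networks are used to compare actions (Theorem 5.4). In the worst case, then, the policy is more expensive to represent than the costs that determine it.

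Earlier dimension-explicit results mostly assume that the data are already easy for networks. Reisinger and Zhang (2020) do so for deep networks. Feng and Lu (2025) treat continuous-time problems with Barron coefficients and a large discount rate, and Ji and Wang (2026) treat finite horizons in Barron-type spaces. Chen et al. (2021) obtain the exponent $O(\log(1/\varepsilon))$ for linear elliptic equations with Barron data. No such assumption is made here. For general Lipschitz targets, the method of Hsu et al. (2021) gives $d^{O(1/\varepsilon)}$ units for mean-square error $\varepsilon$ under a fixed input distribution. Closed-loop estimates such as those of Bokanowski et al. (2026) use compact control sets and Lipschitz constants of the network. Dong et al. (2019) show that policies and action costs can both be much more complex than the dynamics.

Several tools are borrowed. The link between analyticity in a strip and Hermite coefficients of size $e^{-c\sqrt k}$ goes back to Hille (1940). Width lower bounds from polynomial inapproximability are due to Daniely (2017) and, for Gaussian radial targets and units of bounded norm, to Bortolotto et al. (2026). Our Lemma B.4, which needs no norm bound, is the classical catalecticant argument (see Reznick, 1992) and is not claimed as new. Zhu and Ren (2026) use a similar rank test, and report that the norm bound has been removed for radial targets.

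Section 2 states the problem. Section 3 studies the loss, the smoothness of the solution, and the closed-loop state distribution. Section 4 presents the hard example, Section 5 the bounds on network size, and Section 6 a discussion. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2. The discounted infinite-horizon problem

Fix $\beta,a\in(0,1)$, $L\ge2$ and an integer $m\ge1$. Positive constants $c,C$ depend only on these four numbers, unless stated otherwise, and may change from line to line. Let $d\ge\max(2,m)$ and consider

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m. \tag{1}$$

**Assumption 2.1.**

(i) $\|A\|\le a$ in operator norm, and $B^\top B=I_m$.

(ii) The vectors $x_0,\xi_0,\xi_1,\dots$ are independent, $\xi_t\sim\mathcal N(0,I)$, and $x_0\sim\mathcal N(0,\Sigma)$, where $\Sigma=A\Sigma A^\top+I$.

(iii) The state cost $q:\mathbb R^d\to[0,\infty)$ is convex and $L$-Lipschitz.

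**Problem P.** Find a measurable stationary policy $u_t=g(x_t)$ that minimizes

$$J(g)=\mathbb E\sum_{t\ge0}\beta^t\Big(q(x_t)+\tfrac12|u_t|^2\Big).$$

Let $g^\circ$ be the optimal policy and $J^\circ(x)$ the optimal cost-to-go. The *loss* of $g$ is $\mathcal L(g)=J(g)-J(g^\circ)$. We set

$$W(w)=\beta\,\mathbb E J^\circ(w+\xi_0),\qquad Q(x,u)=\tfrac12|u|^2+W(Ax+Bu),\qquad L_1=\frac{L}{1-\beta a}.$$

**Remark 2.2.** Gnecco and Sanguineti (2018) fix the initial state, whereas we average over it. By Markov's inequality, a policy with loss $\varepsilon^2$ is $\varepsilon$-optimal from every initial state outside a set of probability $\varepsilon$.

## 3. Loss in performance, smoothness, and the closed-loop distribution

The first result is standard. Its expectations are taken along the trajectories of the policy being evaluated.

**Theorem 3.1.** *Under Assumption 2.1, $J^\circ$ is convex and $L_1$-Lipschitz. The unique minimizer $g^\circ(x)$ of $Q(x,\cdot)$ defines an optimal policy, and $|g^\circ|\le L_1$. For every policy $g$,*

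$$\mathcal L(g)=\sum_{t\ge0}\beta^t\,\mathbb E\big[Q(x_t,u_t)-Q(x_t,g^\circ(x_t))\big], \tag{2}$$

*and the bracket lies between $\frac12|u_t-g^\circ(x_t)|^2$ and $C|u_t-g^\circ(x_t)|^2$.*

Write $\|D^kf\|$ for the Euclidean (Hilbert–Schmidt) norm of the array of all $k$th partial derivatives of $f$. This norm controls all entries jointly, which is what approximation in high dimension requires.

**Theorem 3.2.** *Under Assumption 2.1, for all $k\ge1$ and at every point,*

$$\|D^kW\|\le L_1\sqrt{(k-1)!},\qquad \|D^kg^\circ\|\le C^k\,k!.$$

A small error under a Gaussian measure does not by itself give a small loss. One large output can move the state to a region where the next output is larger still. We prevent this by making the network *hold* the actuated coordinates once they become large.

Put $s=B^\top x$. Call a policy $g$ *$M$-holding* if

$$|B^\top Ax+g(x)-s|\le1\qquad\text{whenever }|s|>2M.$$

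Nothing is required of $g$ where $|s|\le2M$.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\theta>0$. There is a measure $\nu=\mathcal N(0,\Sigma')$ with $I\preceq\Sigma'\preceq C_\theta I$ such that, for every $M\ge1$, every $M$-holding policy, every $t\ge0$ and every measurable $f\ge0$,*

$$\mathbb E\big[f(x_t)\,\mathbf 1\{|s_t|\le2M\}\big]\le C_\theta\,e^{\theta M^2}\int f\,d\nu .$$

*Here $C_\theta$ depends only on $\theta,a,m$.*

## 4. An example

Let $r=\lfloor(d-m)/2\rfloor$. Write $x=(z,y,y')$, where $z\in\mathbb R^m$, $y\in\mathbb R^{2r}$, and $y'$ has at most one coordinate. Set

$$Ax=(0,ay,0),\qquad Bu=(u,0,0),\qquad q(x)=(z_1+|y|-R)_+,\qquad R=\sqrt{\frac{2r}{1-a^2}}. \tag{3}$$

Assumption 2.1 holds. The cost penalizes leaving the cone $\{|y|\le R-z_1\}$.

Since $Ax$ depends only on $y$, the function $J^\circ-q$ also depends only on $y$. Hence $g^\circ=(G_d(\varrho),0,\dots,0)$ with $\varrho=|y|-R$, where $u=G_d(\varrho)$ is the unique real solution of

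$$u+F_d(u,\varrho)=0,\qquad F_d(u,\varrho)=\beta\,\mathbb P\big(u+\eta+|a(R+\varrho)e_1+\xi|>R\big). \tag{4}$$

Here $\eta\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_{2r})$ are independent. The function $F_d$ is entire, but solving (4) creates a complex branch point. This limits polynomial approximation of the policy.

**Theorem 4.1.** *There is $d_0$, depending only on $\beta,a,m$, such that for $d\ge d_0$, $1\le k\le r$ and every polynomial $P$ of degree at most $2k$,*

$$\mathbb E|P(\varrho)-G_d(\varrho)|^2\ge e^{-C\sqrt k},$$

*where $\varrho$ is computed from the initial state.*

## 5. Neural approximations

Fix a continuous nondecreasing function $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *sigmoidal network with $n$ units* is a function

$$N(x)=\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+b_i),$$

with scalar or vector coefficients $c_i$.

**Theorem 5.1.** *Under Assumption 2.1, for every $\varepsilon\in(0,1/2)$ there is a sigmoidal network $N$ with $\mathcal L(N)\le\varepsilon$ and at most*

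$$\big(d+\log(1/\varepsilon)\big)^{C\log^2(1/\varepsilon)}$$

*units.*

**Theorem 5.2.** *Consider problem (3) with $d\ge d_0$, and let $1\le k\le r$. Suppose that the first component of a policy $g$ is $\sum_{i\le n}\varphi_i(w_i\cdot x)$, with each summand square-integrable under the law of $x_0$. If*

$$n\le\frac12\binom{r+k-1}{k},$$

*then $\mathcal L(g)\ge e^{-C\sqrt k}$.*

Let $n(d,\varepsilon)$ be the least $n$ such that every problem satisfying Assumption 2.1 has a sigmoidal policy with $n$ units and loss at most $\varepsilon$.

**Corollary 5.3.** *There are $\varepsilon_0>0$ and $d_1$, depending only on $\beta,a,L,m$, such that for $d\ge d_1$ and $e^{-d^{1/3}}\le\varepsilon\le\varepsilon_0$,*

$$d^{\,c\log^2(1/\varepsilon)}\le n(d,\varepsilon)\le d^{\,C\log^2(1/\varepsilon)}.$$

*Moreover, $n(d,\varepsilon)\ge2^{cd}$ for $d\ge d_1$ and $\varepsilon\le e^{-C\sqrt d}$.*

The square can be avoided by performing the minimization outside the network.

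**Theorem 5.4.** *Under Assumption 2.1, for every $\varepsilon\in(0,1/2)$ there are a set $U\subset\mathbb R^m$ of at most $(C/\varepsilon)^m$ actions and scalar sigmoidal networks $N_u$, $u\in U$, with at most*

$$\big(d+\log(1/\varepsilon)\big)^{C\log(1/\varepsilon)}$$

*units in total, such that every measurable policy $g(x)\in\arg\min_{u\in U}N_u(x)$ has loss at most $\varepsilon$.*

## 6. Discussion

Within this class, noise alone makes the size of a neural policy polynomial in $d$ at each fixed accuracy. Corollary 5.3 determines the degree of that polynomial up to a constant factor.

The two exponents reflect the two steps of the Bellman equation. Taking the expectation produces an entire function, whose Hermite tail beyond degree $K$ is at most $Ce^{-cK}$. Taking the minimizer preserves analyticity only near the real space, and the tail can rise to $e^{-C\sqrt K}$. The gap can be large. At $\varepsilon=e^{-C\sqrt d}$, a policy network for (3) needs $2^{cd}$ units, while Theorem 5.4 uses $e^{O(\sqrt d\log d)}$.

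The results have limits. The constants depend on $\beta,a,L,m$. The upper bounds are not proved for an arbitrary fixed initial state. The lower bound concerns linear combinations of ridge units, and does not cover radial units or an output nonlinearity. No matching lower bound is proved for Theorem 5.4.

## Appendix A. Proofs

Throughout, $x_t^0$ denotes the uncontrolled process driven by the same $x_0,\xi_0,\xi_1,\dots$. Its law is $\mathcal N(0,\Sigma)$ at every time, and $I\preceq\Sigma\preceq CI$.

### A.1. Proof of Theorems 3.1 and 3.2

**The Bellman equation.** Start value iteration at zero. Partial minimization preserves convexity, and $L+\beta aL_1=L_1$, so every iterate is convex and $L_1$-Lipschitz. The iterates increase and are bounded by the cost of zero control. Their minimizers satisfy $|u|\le L_1$. They therefore converge to a convex $L_1$-Lipschitz solution $V$ of the Bellman equation.

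If $\sum_t\beta^t\mathbb E|u_t|^2<\infty$, then $\beta^t\mathbb EV(x_t)\to0$. Telescoping from any initial state shows that $V=J^\circ$, that $g^\circ$ is optimal, and that (2) holds. If the sum is infinite, so are both sides of (2).

**Derivatives of $W$.** Let $f$ be a bounded vector-valued function and $\bar f(w)=\mathbb Ef(w+\xi_0)$. Then $\partial^\alpha\bar f(w)=\mathbb E[f(w+\xi_0)He_\alpha(\xi_0)]$, where $He_\alpha$ is the Hermite polynomial of squared norm $\alpha!$. Bessel's inequality gives

$$\|D^k\bar f\|^2=k!\sum_{|\alpha|=k}\frac{|\partial^\alpha\bar f|^2}{\alpha!}\le k!\,\sup|f|^2.$$

Taking $f=\beta\nabla J^\circ$ proves the bound on $D^kW$. In particular, $I\preceq\nabla_u^2Q\preceq(1+L_1)I$. This completes the proof of Theorem 3.1.

**Derivatives of $g^\circ$.** Put $F=B^\top\nabla W$ and $H(x)=Ax+Bg^\circ(x)$, so that $g^\circ=-F\circ H$. The matrix $DF\,B=B^\top\nabla^2W\,B$ is positive semidefinite. Hence $g^\circ$ is smooth by the implicit function theorem, and $\|(I+DF\,B)^{-1}\|_{\rm op}\le1$.

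Regard $g_k=D^kg^\circ/k!$, $H_k=D^kH/k!$ and $F_k=D^kF/k!$ as linear maps on $(\mathbb R^d)^{\otimes k}$. We have $\|F_k\|\le L_1$ and $(I+DF\,B)g_1=-DF\,A$. Thus $\|g_1\|\le L_1$ and $\|H_1\|_{\rm op}\le1+L_1$. For $k\ge2$ we have $H_k=Bg_k$, and the chain rule gives

$$(I+DF\,B)\,g_k=-\operatorname{Sym}\sum_{j=2}^k\ \sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}F_j\circ(H_{k_1}\otimes\dots\otimes H_{k_j}).$$

Symmetrization does not increase the Hilbert–Schmidt norm, so

$$\|H_k\|_{\rm op}\le\|g_k\|\le L_1\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}\ \prod_i\|H_{k_i}\|_{\rm op}.$$

By induction, $\|g_k\|$ is at most the $k$th Taylor coefficient of the solution of

$$\Gamma(\zeta)=(1+L_1)\zeta+\frac{L_1\Gamma(\zeta)^2}{1-\Gamma(\zeta)},\qquad\Gamma(0)=0.$$

This solution is analytic near zero and depends only on $L_1$. Hence $\|g_k\|\le C^k$. ∎

### A.2. Proof of Theorem 3.3

Put $\Pi=I-BB^\top$, $\bar A=\Pi A$ and $\eta_t=B^\top\xi_t$. Define $\bar x_0=x_0$ and $\bar x_{t+1}=\bar A\bar x_t+\Pi\xi_t$. This Gaussian process does not depend on the policy and is independent of the sequence $(\eta_t)$. From (1),

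$$x_t=\bar x_t+\sum_{j=0}^{t-1}\bar A^jBs_{t-j}. \tag{5}$$

The holding property gives $|s_j|\le\max\{2M,\ |s_{j+1}|+1+|\eta_j|\}$. Fix $t\ge1$. On the event $|s_t|\le2M$, backward induction yields

$$|s_{t-j}|\le2M+\sum_{i=1}^j(1+|\eta_{t-i}|).$$

By Cauchy–Schwarz and $\sum_{j\ge i}ja^j\le Ca^{i/2}$, on the same event

$$\sum_{j=1}^{t-1}a^j|s_{t-j}|^2\le C_1M^2+C_1\sum_{i=1}^{t}a^{i/2}|\eta_{t-i}|^2, \tag{6}$$

with $C_1\ge1$ depending only on $a$.

Choose $\tau>0$ with $C_1\tau\le1/4$ and $(C_1+2)\tau\le\theta$. For square-summable sequences $v=(v_j)_{j\ge1}$ in $\mathbb R^m$, define

$$Tv=\sum_{j\ge1}(\tau a^j)^{-1/2}\bar A^jBv_j.$$

Then $\operatorname{tr}TT^\top\le C_\theta$. The part of the sum in (5) with $j\ge1$ equals $Tv$, where $v_j=(\tau a^j)^{1/2}s_{t-j}$ for $j<t$ and $v_j=0$ otherwise.

We integrate in three stages.

*First, $\Pi\xi_{t-1}$.* Condition on $x_0,\xi_0,\dots,\xi_{t-2},\eta_{t-1}$, which determine $s_1,\dots,s_t$. Apply Lemma B.1(ii) in the range of $\Pi$ and use (6). The conditional expectation of $f(x_t)\mathbf 1\{|s_t|\le2M\}$ is at most

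$$C_\theta\,e^{C_1\tau M^2}\exp\Big(\tfrac14\sum_{i=1}^ta^{i/2}|\eta_{t-i}|^2\Big)\,\tilde f(s_t,\bar x_{t-1})\,\mathbf 1\{|s_t|\le2M\}.$$

Here $\tilde f(s,x)=\mathbb Ef(Bs+\bar Ax+Z)$ with $Z\sim\mathcal N(0,\Pi+TT^\top)$.

*Second, $\eta_{t-1}$.* Given the past, $s_t$ is a translate of $\eta_{t-1}$. The Gaussian density of $\eta_{t-1}$ times $e^{|\eta_{t-1}|^2/4}$ is at most one. We may therefore integrate $s_t$ against Lebesgue measure on $\{|s|\le2M\}$. That measure is at most $C_\theta e^{2\tau M^2}\mathcal N(0,\tau^{-1}I_m)$.

*Third, the past.* The remaining exponential factor is independent of $\bar x_{t-1}$ and has expectation at most $C$.

Writing $\Sigma_t$ for the covariance of $\bar x_t$, we have proved

$$\mathbb E\big[f(x_t)\mathbf 1\{|s_t|\le2M\}\big]\le C_\theta e^{\theta M^2}\int f\,d\mathcal N\big(0,\Sigma_t+TT^\top+\tau^{-1}BB^\top\big). \tag{7}$$

It remains to remove the dependence on $t$. The matrix $\Delta=\Pi\Sigma\Pi-\Sigma$ has rank at most $2m$ and norm at most $C$. Since $\bar A\Sigma\bar A^\top+\Pi=\Pi\Sigma\Pi$,

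$$\Sigma_t-\Sigma=\sum_{j<t}\bar A^j\Delta(\bar A^j)^\top.$$

Thus $-S\preceq\Sigma_t-\Sigma\preceq S$, where $S=\sum_{j\ge0}\bar A^j|\Delta|(\bar A^j)^\top$ has trace at most $C$. Set

$$\Sigma'=\Sigma+S+TT^\top+\tau^{-1}BB^\top.$$

The covariance in (7) is at least $I$, so Lemma B.1(i) bounds that Gaussian measure by $C_\theta\,\mathcal N(0,\Sigma')$. The same lemma handles $t=0$. ∎

### A.3. Proof of Theorem 4.1

**Step 1: the limiting equation.** We have $a^2R^2+2r=R^2$. Expanding the squared norm in (4) and applying the central limit theorem gives, for real $u,\varrho$,

$$F_d(u,\varrho)\longrightarrow\beta\,\Phi\big((u+a^2\varrho)/b\big),\qquad b^2=(3+a^2)/2,$$

where $\Phi$ is the normal distribution function.

As a Gaussian convolution of an indicator, $F_d$ extends to an entire function on $\mathbb C^2$ with

$$|F_d(u,\varrho)|\le\exp\big(\tfrac12|\operatorname{Im}u|^2+\tfrac12|\operatorname{Im}\varrho|^2\big).$$

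By Montel's theorem and the identity theorem, the convergence is locally uniform on $\mathbb C^2$.

**Step 2: a critical point.** Parametrize the limiting solution curve by $v=u+a^2\varrho$:

$$u_\infty(v)=-\beta\Phi(v/b),\qquad\varrho_\infty(v)=(v-u_\infty(v))/a^2.$$

The function $e^{-v^2/(2b^2)}$ takes every nonzero complex value, so $\varrho_\infty'$ vanishes at some $v_0\in\mathbb C$.

Let $\mathcal D=\{|v|\le|v_0|+3\}$. For large $d$ and $v$ in a neighbourhood of $\mathcal D$, Rouché's theorem shows that

$$u+F_d\big(u,(v-u)/a^2\big)=0$$

has exactly one root $u_d(v)$ within distance one of $u_\infty(v)$. This root is holomorphic in $v$, is real for real $v$, and converges uniformly to $u_\infty$.

Put $\varrho_d(v)=(v-u_d(v))/a^2$. By (4), $G_d(\varrho_d(v))=u_d(v)$ for real $v\in\mathcal D$. By Hurwitz's theorem, there are points $v_d\to v_0$ with $\varrho_d'(v_d)=0$, and hence $u_d'(v_d)=1$.

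**Step 3: growth of an approximating polynomial.** It suffices to treat $k\ge k_0$ for a constant $k_0$. Suppose that $\delta^2=\mathbb E|P(\varrho)-G_d(\varrho)|^2\le1$.

The density of $\varrho$ is proportional to $(R+\varrho)^{2r-1}e^{-(1-a^2)(R+\varrho)^2/2}$. It is at least $c$ at zero, by Stirling's formula. Its logarithm has derivative $-1/R$ at zero and second derivative at least $-C$ on $|\varrho|\le\sqrt r$. The density is therefore at least $ce^{-C_2\varrho^2}$ on that interval, for some integer $C_2$.

Consequently $\tilde P(\varrho)=P(\varrho)(1-\varrho^2/k)^{C_2k}$ has degree at most $Ck$ and $L^2$ norm at most $C$ on $[-\sqrt k,\sqrt k]$. Nikolskii's inequality bounds it by $Ck$ on that interval. Bernstein's growth inequality then gives

$$|\tilde P(\zeta)|\le Ck\,(1+2|\zeta|/\sqrt k)^{Ck},\qquad\zeta\in\mathbb C.$$

The sets $\varrho_d(\mathcal D)$ are uniformly bounded. On them, $|1-\zeta^2/k|^{C_2k}\ge c$ once $k\ge k_0$. Hence $|P|\le e^{C\sqrt k}$ on $\varrho_d(\mathcal D)$.

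**Step 4: propagation of smallness.** The function $h(v)=P(\varrho_d(v))-u_d(v)$ is holomorphic and bounded by $e^{C\sqrt k}$ on $\mathcal D$. It satisfies $h'(v_d)=-1$.

For large $d$ we have $\varrho_d'\ge1/2$ on $[-1,1]$, so $\|h\|_{L^2[-1,1]}\le C\delta$. On that interval, Cauchy's estimate bounds $h'$ by $e^{C\sqrt k}$. The inequality $\|h\|_\infty^2\le\|h\|_2^2+2\|h\|_2\|h'\|_2$ then gives

$$\max_{[-1,1]}|h|\le\delta^{1/2}e^{C\sqrt k}.$$

Apply the two-constants theorem in the interior of $\mathcal D\setminus[-1,1]$. It gives $|h|\le\delta^{c}e^{C\sqrt k}$ on $|v|\le|v_0|+2$. Cauchy's estimate at $v_d$ now yields $1\le\delta^ce^{C\sqrt k}$, as required. ∎

### A.4. Proof of Theorem 5.1

**Step 1: a gated policy.** Choose $c_0>0$ such that $\mathbb P(|B^\top x_t^0|>M/2)\le Ce^{-c_0M^2}$ for all $M\ge1$. Let $\nu$ be given by Theorem 3.3 with $\theta=c_0/2$. Take

$$M\ge\frac{2(L_1+2)}{1-a},\qquad\delta=e^{-\theta M^2}.$$

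Apply Lemma B.2 to the components of $g^\circ$, using Theorem 3.2 and $K=\lceil CM^4\rceil$. We obtain a function $p$ whose components have $\mathcal B$-norm at most $(dK)^{CK}$, with $\|p-g^\circ\|_{L^2(\nu)}^2\le\delta^3/C_\theta$.

Fix a smooth $\chi_0:\mathbb R^m\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Define

$$\chi(x)=\chi_0(B^\top x/M),\qquad\ell(x)=B^\top(I-A)x,\qquad g^\sharp=\chi p+(1-\chi)\ell.$$

Let $g$ be any policy with $|g-g^\sharp|\le\delta$ everywhere. It is $M$-holding. Along its trajectory put $e_t=\chi(x_t)|p(x_t)-g^\circ(x_t)|$. Theorem 3.3 gives $\mathbb Ee_t^2\le\delta^2$. Moreover,

$$|u_t-g^\circ(x_t)|\le\delta+e_t+\mathbf 1\{|s_t|>M\}\big(L_1+|\ell(x_t)|\big). \tag{8}$$

**Step 2: the gate is rarely used.** Suppose that $e_j\le1$ and $|B^\top x_j^0|\le M/2$ for all $j\le t$. By induction on $j$,

$$|x_j-x_j^0|\le\frac{L_1+2}{1-a}\le\frac M2,\qquad|s_j|\le M,\qquad|u_j|\le L_1+2.$$

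A union bound therefore gives

$$\mathbb P(|s_t|>M)\le C(t+1)\delta^2. \tag{9}$$

**Step 3: the cost of using it.** Up to an error of size $\delta$, the vector $s_{j+1}$ equals $\chi(B^\top Ax_j+p)+(1-\chi)s_j+\eta_j$, with $\chi$ and $p$ evaluated at $x_j$. Hence

$$|s_{j+1}|\le|s_j|+e_j+\omega_j,\qquad\omega_j=\mathbf 1\{|s_j|\le2M\}|B^\top Ax_j|+L_1+1+|\eta_j|. \tag{10}$$

Theorem 3.3 gives $\mathbb E\omega_j^4\le C/\delta$. By (5), $|\ell(x_t)|\le|\ell(\bar x_t)|+C\max_{j\le t}|s_j|$, and $\ell(\bar x_t)$ is a centred Gaussian $m$-vector of bounded covariance. It follows that

$$L_1+|\ell(x_t)|\le C\sum_{j<t}e_j+Y_t,\qquad\|Y_t\|_{L^4}\le C(t+1)\delta^{-1/4}.$$

Insert this into (8), and use (9) and Cauchy–Schwarz for the term with $Y_t$. We obtain $\mathbb E|u_t-g^\circ(x_t)|^2\le C(t+1)^3\delta^{1/2}$, and so

$$\sum_t\beta^t\,\mathbb E|u_t-g^\circ(x_t)|^2\le C\delta^{1/2}. \tag{11}$$

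**Step 4: realization by a network.** Let $\Lambda=(dK)^{CK}$. Take $C$ large enough that $\Lambda$ exceeds $d$, $1/\delta$, $\sup|p|$, the $\mathcal B$-norms of the components of $p$, and a sufficiently large constant. Put $\rho=\Lambda^3$.

On the ball $|x|\le\rho$, replacing each $\ell_i$ by $\psi_{2\rho}(\ell_i)$ (Appendix B) leaves $g^\sharp$ unchanged. After this replacement, its components have $\mathcal B$-norm at most $C\rho$. Lemma B.3 gives a sigmoidal network $N$ with at most $\Lambda^{C}$ units such that

$$|N-g^\sharp|\le\delta\ \text{ on the ball},\qquad|N|\le C\rho^2\ \text{ everywhere}.$$

Let $g=N$ on the ball and $g=g^\sharp$ outside it. Steps 1–3 apply to $g$. The trajectories of $g$ and $N$ coincide until they leave the ball.

Under $g$ we always have $e_j\le2\Lambda$. By Theorem 3.3 and Gaussian tail bounds, each of the events

$$\{\omega_j>\Lambda\},\qquad\{|s_0|>\Lambda\},\qquad\{|\bar x_j|>\Lambda^2\}$$

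has probability at most $C\Lambda e^{-c\Lambda^2}$. By (5) and (10), with probability at least $1-e^{-\Lambda}$ we have $|x_t|\le C\Lambda^2\le\rho$ for all $t\le\Lambda$.

The sum in (11) for $N$ therefore exceeds that for $g$ by at most $C\rho^4(e^{-\Lambda}+\beta^\Lambda)\le\delta$. Theorem 3.1 gives $\mathcal L(N)\le C\delta^{1/2}$. Taking $M^2=C\log(1/\varepsilon)$ makes this at most $\varepsilon$ and gives $K\le C\log^2(1/\varepsilon)$. ∎

### A.5. Proof of Theorem 5.2 and Corollary 5.3

Keep only the term $t=0$ in (2), and only the first component of the control. Average this component over $z$ and $y'$, which are independent of $y$. The result is a sum $N(y)$ of $n$ square-integrable ridge functions. By Jensen's inequality,

$$\mathcal L(g)\ge\tfrac12\,\mathbb E\big|N(y)-G_d(|y|-R)\big|^2.$$

Rescale $y$ to a standard Gaussian vector and apply Lemma B.4. The right side is at least one quarter of the squared distance from $G_d(|y|-R)$ to its Hermite projection onto degrees below $2k$. This projection is radial, so it is a polynomial in $\varrho$ of degree at most $2k$. Theorem 4.1 proves Theorem 5.2.

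For the corollary, take $k=\lfloor c\log^2(1/\varepsilon)\rfloor$, with $c\le1$ small enough that the bound of Theorem 5.2 exceeds $\varepsilon$. In the stated range, $1\le k\le d^{2/3}$. For large $d$,

$$n(d,\varepsilon)>\tfrac12\binom{r+k-1}{k}\ge\tfrac12(r/k)^k\ge d^{k/4}.$$

The upper bound follows from Theorem 5.1. The last assertion follows from Theorem 5.2 with $k=r$. ∎

### A.6. Proof of Theorem 5.4

Consider any policy with $|g|\le L_1$. Then $x_t=x_t^0+Tv$, where

$$Tv=\sum_{j\ge0}a^{-j/2}A^jBv_j,\qquad v_j=a^{j/2}u_{t-1-j}\,\mathbf 1\{j<t\}.$$

Both $|v|^2$ and $\operatorname{tr}TT^\top$ are at most $C$. Condition on the past and apply Lemma B.1(ii) to $\xi_{t-1}$, or use Lemma B.1(i) when $t=0$. The law of every $x_t$ is then at most $C\nu'$, where $\nu'=\mathcal N(0,\Sigma+TT^\top)$.

Let $U$ be a $\delta$-net of the ball of radius $L_1$, with at most $(C/\delta)^m$ points. For $u\in U$, the function $f_u(x)=Q(x,u)-Q(x,0)$ is bounded by $C$. By Theorem 3.2, $\|D^kf_u\|\le2L_1\sqrt{k!}$.

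Lemma B.2 with $K=\lceil C\log(1/\delta)\rceil$ gives $p_u$ such that

$$\|p_u-f_u\|_{L^2(\nu')}^2\le\delta^{m+3},\qquad\|p_u\|_{\mathcal B}\le(dK)^{CK}.$$

Lemma B.3 gives a network $N_u$ with $(dK)^{CK}$ units that is within $\delta$ of $p_u$ on the ball of radius $d/\delta$.

By Chebyshev's inequality and a union bound, $\max_u|N_u-f_u|\le2\delta$ outside a set of $\nu'$-measure $C\delta$. Off this set, the bracket in (2) for the greedy action is at most $4\delta+C\delta^2$. On the set, it is at most $C$. The loss is thus at most $C\delta$, and we take $\delta=c\varepsilon$. ∎

## Appendix B. Technical details

**Lemma B.1.** *The following inequalities hold between measures.*

(i) *If $I\preceq\Sigma_1\preceq\Sigma_2$, then $\mathcal N(0,\Sigma_1)\le e^{\operatorname{tr}(\Sigma_2-\Sigma_1)/2}\,\mathcal N(0,\Sigma_2)$.*

(ii) *If $T$ is a bounded linear map from a Hilbert space to a Euclidean space, then*

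$$\mathcal N(Tv,I)\le e^{(|v|^2+\operatorname{tr}TT^\top)/2}\,\mathcal N(0,I+TT^\top).$$

*Proof.* Compare densities, using $\det(I+S)\le e^{\operatorname{tr}S}$ for $S\succeq0$. For (ii), also use $x^\top(I+TT^\top)^{-1}x=\min_v\{|x-Tv|^2+|v|^2\}$. ∎

For $f(x)=\int e^{i\omega\cdot x}d\mu(\omega)$, define the Barron norm

$$\|f\|_{\mathcal B}=\int(1+|\omega|)\,d|\mu|(\omega).$$

It is submultiplicative and dominates $\sup|f|$.

Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(t)=t$ on $[-1,1]$ and $|\psi(t)|\le|t|$, and put $\psi_\rho(t)=\rho\,\psi(t/\rho)$. For $\rho\ge1$ and $|w|\le2$, the function $\psi_\rho(w\cdot x)$ has $\mathcal B$-norm at most $C\rho$. The gate $\chi$ of Section A.4 has $\mathcal B$-norm at most $C$.

**Lemma B.2.** *Let $\nu=\mathcal N(0,\Sigma')$ with $I\preceq\Sigma'\preceq C_0I$, and let $\kappa\in\{1/2,1\}$. Suppose that $|f|\le C_0$ and $\|D^kf\|\le C_0^k(k!)^\kappa$ for all $k\ge1$. For every integer $K\ge1$ there is $p$ with*

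$$\|p\|_{\mathcal B}\le(dK)^{CK},\qquad\|p-f\|_{L^2(\nu)}^2\le C\exp\big(-cK^{1/(2\kappa)}\big).$$

*The constants depend only on $C_0$.*

*Proof.* Use the standard Gaussian coordinates $\zeta=\Sigma'^{-1/2}x$. Let $f_j$ be the Hermite component of $f$ of degree $j$. Then

$$\sum_{j\ge k}\frac{j!}{(j-k)!}\|f_j\|^2=\mathbb E\|D_\zeta^kf\|^2\le C^k(k!)^{2\kappa}.$$

For $j>K\ge k$, the weight $j!/(j-k)!$ is at least $k!(K/k)^k$. Therefore

$$\sum_{j>K}\|f_j\|^2\le(Ck^{2\kappa}/K)^k.$$

Choosing $k=\lfloor(K/(eC))^{1/(2\kappa)}\rfloor$ gives the stated error for the polynomial $P=\sum_{j\le K}f_j$.

By the three-term recurrence, the absolute monomial coefficients of an orthonormal Hermite polynomial of degree $j$ sum to at most $2^j$. Those of $P$ thus sum to at most $C(2d+2)^K$. Set

$$p=P\big(\psi_\rho(\zeta_1),\dots,\psi_\rho(\zeta_d)\big),\qquad\rho=10dK.$$

Submultiplicativity gives the bound on $\|p\|_{\mathcal B}$. The functions $p$ and $P$ differ only where $|\zeta|_\infty>\rho$. There, both are bounded by $C(2d+2)^K|\zeta|_\infty^K$. Hence

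$$\|p-P\|_{L^2(\nu)}^2\le C(2d+2)^{2K}\,d\,(4K)^Ke^{-\rho^2/4}\le Ce^{-K}.\qquad∎$$

The next lemma is the uniform approximation bound of Barron (1992) and Yukich et al. (1995), in the form used above.

**Lemma B.3.** *Let $f$ be real, $\rho\ge1$ and $\delta>0$. There is a sigmoidal network $N$ with at most $Cd(1+\rho\|f\|_{\mathcal B}/\delta)^2$ units such that $|N-f|\le\delta$ on $|x|\le\rho$ and $|N|\le C\rho\|f\|_{\mathcal B}$ everywhere.*

*Proof.* Let $|x|,|t|\le\rho$. Apply the fundamental theorem of calculus to $b\mapsto e^{i|\omega|b}$ on $[-2\rho,2\rho]$. This gives

$$\operatorname{Re}\int e^{i(\omega\cdot x+|\omega|t)}d\mu=b_0+\int\mathbf 1\{w\cdot x+t>b\}\,d\mu'(w,b),$$

where $|b_0|\le\|f\|_{\mathcal B}$ and $\mu'$ has total variation at most $4\rho\|f\|_{\mathcal B}$.

For a probability measure on $\mathbb R^{d+1}$, the Vapnik–Chervonenkis bound provides an $n$-point empirical measure with discrepancy at most $C\sqrt{d/n}$ on all half-spaces. Apply it to the positive and negative parts of $\mu'$. This replaces the integral by $2n$ threshold units, with error at most $C\rho\|f\|_{\mathcal B}\sqrt{d/n}$ uniformly in $(x,t)$.

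Finally, average over $t=-\tau Z$, where $Z$ has distribution function $\sigma$. Each threshold becomes $\sigma((w\cdot x-b)/\tau)$. The additional error tends to zero uniformly on the ball as $\tau\to0$. The constant $b_0$ takes one more unit. ∎

**Lemma B.4.** *Work with the standard Gaussian measure on $\mathbb R^{2r}$. Let $f\in L^2$ be radial, with Hermite components $f_{2j}$, and put $D_j=\binom{r+j-1}{j}$. If $N$ is a sum of $n\le D_k/2$ square-integrable ridge functions, then*

$$\|N-f\|^2\ge\tfrac12\sum_{j\ge k}\|f_{2j}\|^2.$$

*Proof.* The map $f\mapsto\mathbb Ef(w+Z)$, with $Z$ standard Gaussian, sends the orthonormal Hermite basis to the monomials $w^\alpha/\sqrt{\alpha!}$. It is therefore an isometry into the Fock space, whose norm is invariant under complex unitary changes of variables. Ridge functions are sent to power series in one linear form. Radial functions are sent to power series in $\sum_iw_i^2$.

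Use the unitary coordinates

$$v_i=\frac{w_i+\mathrm i\,w_{r+i}}{\sqrt2},\qquad v_i'=\frac{w_i-\mathrm i\,w_{r+i}}{\sqrt2},\qquad 1\le i\le r.$$

Arrange the coefficients of $v^\alpha v'^{\alpha'}/\sqrt{\alpha!\,\alpha'!}$ with $|\alpha|=|\alpha'|=j$ in a $D_j\times D_j$ matrix.

For a power of a linear form, this matrix has rank at most one. For $N$ it therefore has rank at most $n$. On the other hand,

$$\Big(\sum_iw_i^2\Big)^j=2^jj!\sum_{|\alpha|=j}\frac{v^\alpha v'^\alpha}{\alpha!},$$

so the matrix of $f$ is $c_jI$ with $D_j|c_j|^2=\|f_{2j}\|^2$.

The squared Frobenius distance from $c_jI$ to a matrix of rank at most $n$ is at least $(D_j-n)|c_j|^2$. Summing over $j\ge k$, where $D_j\ge D_k\ge2n$, proves the lemma. ∎
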